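# On Valid Optimal Assignment Kernels that Approximate the Graph Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph kernels compare collections of parts and may disagree arbitrarily with the best alignment of two graphs. The graph edit distance is defined by the best alignment, but it is NP-hard already on trees, and the similarity behind it is indefinite. We show that the two approaches can be reconciled up to a logarithmic factor on labelled graphs of bounded degree and bounded treewidth. We construct a valid optimal assignment kernel, computable in randomized polynomial time, whose squared feature distance approximates the edit distance between $n$-vertex graphs within $O(\log n)$. This also gives an $O(\log n)$-approximation algorithm for the edit distance. For forests of arbitrary degree we obtain a kernel with distortion $O(\log^3 n)$ and an $O(\log^2 n)$-approximation algorithm.

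## 1 Introduction

Optimal assignments are used in graph classification because they put the parts of two graphs into correspondence. Kriege, Giscard and Wilson [14] showed that they yield valid, i.e., positive semidefinite, kernels whenever the parts are compared by means of a hierarchy. Validity does not guarantee that the assigned parts fit together to an alignment of the graphs. For example, their Weisfeiler-Lehman optimal assignment kernel cannot distinguish a hexagon from two triangles.

We ask whether a valid assignment kernel can provably follow the best alignment. Let $|G|$ be the number of vertices plus the number of edges of a labelled graph $G$. Let $\operatorname{mcs}(G,H)$ be the largest size of a common subgraph of $G$ and $H$, not necessarily induced or connected. The *graph edit distance* is the least number of insertions and deletions of edges and isolated vertices that turn $G$ into a copy of $H$. Equivalently (cf. [4]),
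$$d(G,H)=|G|+|H|-2\operatorname{mcs}(G,H). \tag{1}$$
For bounded degree, allowing relabellings changes $d$ by at most a constant factor. The corresponding quantity for a kernel $K$ is
$$d_K(G,H)=K(G,G)+K(H,H)-2K(G,H).$$
We say that $K$ has *distortion* $D$ on a set of graphs if $d\le\alpha\, d_K\le D\,d$ on that set for some $\alpha>0$.

**Related work.** Computing the edit distance is NP-hard on trees [11], and kernels defined directly by an optimal alignment are indefinite in general [12]. Assignments of vertices are widely used to estimate the distance, in cubic time by Riesen and Bunke [18] and in linear time by Kriege et al. [15]. These estimates are heuristic. Grohe [10] names the connection between distances based on transformations and those based on features as a goal for a theory of graph similarity.

Several guarantees are known in special settings. Newman and Sohler [17] showed that local statistics determine a hyperfinite graph of bounded degree up to $\varepsilon n$ edits, which is an additive bound. Cormode and Muthukrishnan [5] embedded the string edit distance with moves into $\ell_1$ with distortion $O(\log n\log^* n)$. This is essentially the case of paths and is the closest predecessor of our result. Garofalakis and Kumar [9] extended their parsing method to ordered trees. Embeddings are also known for the tree edit distance of unordered trees of bounded height [8] and for the edit distance of disjoint unions of cliques [16]. We are not aware of an earlier polylogarithmic approximation of (1) on bounded-degree graphs of bounded treewidth, or on all trees.

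**Our contribution.** For any fixed bounds on degree and treewidth we construct a valid optimal assignment kernel with distortion $O(\log n)$ (Theorem 1). Small molecular graphs typically satisfy such bounds. We also recover an edit path within the same factor, and we treat forests without a degree bound (Theorem 2).

The main task is to decompose a graph so that isomorphic regions are treated alike and one edit changes few parts. There is no linear order to guide the decomposition, and local symmetries may leave no canonical place to cut. We prove that, for suitably chosen parts, the only obstruction is a long periodic strip, and that such a strip can be recognized from boundedly many periods. The use of histograms at all scales follows [5]. The separate treatment of periodic regions follows the synchronizing sets of Kempa and Kociumaka [13] for strings, and our random choices are a weighted form of min-wise hashing [3].

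## 2 Preliminaries

For two multisets with histograms $\mathbf g,\mathbf h$, the optimal assignment kernel with the Dirac base kernel is the histogram intersection $\sum_i\min\{g_i,h_i\}$. It is valid, and its distance $d_K$ is $\|\mathbf g-\mathbf h\|_1$. The same holds, with weighted histograms, for *strong* base kernels, which are those induced by a hierarchy [14].

Graphs are simple, and their vertices and edges carry labels from a countable set. Let $\mathcal G$ be the class of finite graphs with treewidth at most $w$ and degree at most $\Delta$. Constants may depend on $w$, $\Delta$ and the constants in a hypothesis, but not on the graph or on the scale $s$ introduced below. We use two known facts.

- A graph of treewidth at most $w$ with non-negative vertex weights has a set of at most $w+1$ vertices whose removal leaves components of at most half the total weight [19].
- Labelled graphs of bounded degree have canonical forms computable in polynomial time [2].

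A *port* of a vertex set $S$ is an edge with one end in $S$, its *inner end*, and one end outside. The set of ports is $\delta S$. An *isomorphism of vertex sets*, possibly in different graphs, is an isomorphism of the induced labelled subgraphs that preserves degrees in the ambient graphs. Isomorphism classes of finite vertex sets are called *types*. We often use that a connected set which meets $S$ and is not contained in $S$ contains the inner end of a port of $S$.

We write $+$ for the disjoint union of graphs.

**Lemma 1.** $d(G+Z,H+Z)=d(G,H)$ for all finite graphs $G,H,Z$.

*Proof.* The inequality $\le$ is clear. Conversely, regard an isomorphism $\pi$ between subgraphs of $G+Z$ and $H+Z$ as a partial injection on vertices and edges. Starting from an element of $G$, apply $\pi$ until reaching $H$ or an element where $\pi$ is undefined. By injectivity these trajectories are finite and disjoint. An edge that reaches $H$ carries its ends with it. We obtain an isomorphism between subgraphs of $G$ and $H$ that omits no more elements of $G$ than $\pi$ omits of $G+Z$. Now apply (1). ∎

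Let $[G]$ be the sum of the components of $G$ in the free abelian group on isomorphism classes of finite connected graphs. By Lemma 1, $\|[G]-[H]\|=d(G,H)$ is a well-defined, symmetric and subadditive function on this group. We may therefore estimate edit distances by calculating with formal differences.

## 3 Small sets and periodic strips

In this section we study how connected sets with few ports can overlap. Graphs have degree at most $\Delta$ and may be infinite.

### 3.1 Overlapping sets

**Lemma 2.** For all $c$ and $L\ge c+3$ there is $M$ with the following property. Consider a sequence of $M$ finite connected sets with a common vertex, each with at most $c$ ports, which are numbered. Then there is a subsequence $S_1,\dots,S_L$ of sets with equally many ports such that:

(a) $S_j\subseteq S_i\cup S_l$ whenever $i<j<l$.

(b) Every port number $\alpha$ is of one of four kinds.
- *Fixed:* port $\alpha$ and its inner end are the same for all the sets.
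- *Front:* port $\alpha$ of each set has both ends in every later set and no end in any earlier set.
- *Rear:* port $\alpha$ of each set has both ends in every earlier set and no end in any later set.
- *Hole:* port $\alpha$ of each set has both ends in every other set.

In particular, for $i\neq j$, $|\delta(S_i\cup S_j)|$ equals $|\delta S_i|$ minus the number of holes.

*Proof.* Colour a pair $i<j$ by the numbers of ports of the two sets, by which ends of which ports of either set lie in the other, and by which equally numbered ports coincide together with their inner ends. Ramsey's theorem gives a monochromatic subsequence of length $L$.

If (a) fails, a path in $S_j$ from the common vertex leaves $S_i\cup S_l$ along an edge $xy$. If $x\in S_i$, this is a port of $S_i$ whose outer end lies in $S_j$ but not in $S_l$. So the pairs $i,j$ and $i,l$ have different colours, a contradiction. The case $x\in S_l$ is symmetric.

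Suppose port $\alpha$ of some set has exactly one end in an earlier set. Then the ports $\alpha$ of $S_2,\dots,S_L$ all belong to $\delta S_1$, with the same orientation. Two of them coincide, so $\alpha$ is fixed. The same holds with "later" in place of "earlier". Four cases remain, and (a) excludes the one in which the port has no end in any other set. This proves (b).

For $i<j$, the ports of $S_i\cup S_j$ are the fixed ports, the rear ports of $S_i$ and the front ports of $S_j$. ∎

**Definition 1 (Small Set).** Fix a scale $s\ge1$. A nonempty connected set $S$ is *$c$-small* if $|\delta S|\le c$ and $|S|\le cs$. It is *small* if it is $O(1)$-small. A *patch* is a $b$-small set, where $b=3(w+1)\Delta$. We write $N_c(S)$ for the union of $S$ and all $c$-small sets meeting it.

**Lemma 3.** Let $S$ be small and let $c,\eta>0$ be constants.

(a) A union of $c$-small sets with a common vertex is the union of $O(1)$ of them. Moreover, $N_c(S)$ is small.

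(b) There are $O(1)$ vertices such that every $c$-small set of size at least $\eta s$ that meets $S$ contains one of them.

(c) If the graph belongs to $\mathcal G$, then $S$ can be partitioned into $O(1)$ patches.

*Proof.* (a) By Lemma 2(a), a minimal subfamily with the same union has bounded size. For the second claim, apply this at the inner end of each port of $S$.

(b) Greedily choose pairwise disjoint sets of the stated kind, always taking a smallest available one. They lie in $N_c(S)$, so there are $O(1)$ of them. Every set $T$ of the stated kind meets a chosen set $T'$ with $|T'|\le|T|$. Hence $T=T'$, or $T$ contains the inner end of a port of $T'$. Take these inner ends and one vertex of each chosen set.

(c) Split a connected set into the single vertices of a balanced separator and the remaining components. This gives $O(1)$ parts, each with at most $b/3$ new ports. With unit weights, $O(1)$ rounds reduce all sizes to at most $s$. Next weight each vertex by its number of ports. A part with $x>b$ ports then splits into parts with at most $x/2+b/3<x$ ports, so $O(1)$ further rounds suffice. ∎

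### 3.2 Strips

**Definition 2 (Strip).** A *strip* of width at most $c$ and period $p$ is a graph $\Gamma$ with a partition into connected *blocks* $X_i$, $i\in\mathbb Z$, of $p$ vertices each, and an automorphism $\tau$ with $\tau X_i=X_{i+1}$. Consecutive blocks are joined by at least one and at most $c$ edges, and there are no other edges between blocks. We write $X_{[i,j]}=X_i\cup\dots\cup X_j$. A *chain* of $\Gamma$ in a graph is a vertex set together with an isomorphism from some $X_{[i,j]}$ onto it, its *parametrization*.

A block that meets both $S$ and its complement contains a port of $S$. Hence a finite set $S$ meets at most $|S|/p+|\delta S|$ blocks, and it contains all but at most $|\delta S|$ of those it meets. The same holds for the blocks of a chain. Only the end blocks of a chain have neighbours outside it, so a connected set $S$ that meets a chain more than $|S|/p+|\delta S|$ blocks from both ends lies inside it. We refer to these facts as *block counting*.

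A string that overlaps itself after a short shift is periodic. We prove an analogue for graphs. Call a finite connected set $S$ *tight* if no connected superset of size at most $2|S|$ has fewer ports.

**Lemma 4.** For all $c$ and $\eta>0$ there is $M$ such that the following holds. If $M$ distinct tight sets, all isomorphic to a set $S$ with at most $c$ ports, have a common vertex, then $S$ is isomorphic to a subset of a strip of width at most $c$ and period at most $\eta|S|$.

*Proof.* Fix isomorphisms from $S$ to these sets and number the ports so that equally numbered inner ends correspond. Apply Lemma 2 with a large $L$. Tightness excludes holes. By Lemma 2(a), the sets $S_i\setminus S_{i+1}$ are disjoint subsets of $S_1$. Choose $i$ such that $X=S_i\setminus S_{i+1}$ has size at most $|S|/(L-1)$. It is nonempty, since the sets are distinct and equally large. Write $T=S_i$ and $T'=S_{i+1}$, and let $g:T\to T'$ be the isomorphism.

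For a rear number $\alpha$, let $x_\alpha$ be the inner end of port $\alpha$ of $T$, and let $y_\alpha$ be the outer end of port $\alpha$ of $T'$. Both lie in $X$, and port $\alpha$ of $T'$ joins $y_\alpha$ to $gx_\alpha$. By Lemma 2(b), the edges from $X$ to the outside of $T$ are exactly the rear ports of $T$. The edges from $X$ to $T\setminus X$ are exactly the rear ports of $T'$.

Define $\Gamma$ on $X\times\mathbb Z$ by taking copies of the graph induced on $X$ and joining $(y_\alpha,l)$ to $(x_\alpha,l+1)$, with the label of port $\alpha$ of $T'$. Each vertex $(x,l)$ has the same degree as $x$.

The *level* of $v\in T$ is the least $l\ge0$ with $g^{-l}v\in X$, or $\infty$ if there is none. Consider an edge $uv$ within $T$, where $u$ has finite level $l$ and $v$ has level at least $l$. Its image under $g^{-l}$ lies within $X$ or joins some $y_\alpha$ to $gx_\alpha$. Thus $v$ has level $l$ or $l+1$. Since $T$ is connected, all levels are finite.

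The map $v\mapsto(g^{-l}v,l)$, where $l$ is the level of $v$, is injective and preserves labels, degrees and edges. Applying $g^l$ shows that every edge of $\Gamma$ within its image comes from an edge within $T$. So it is an isomorphism onto a subset of $\Gamma$. This subset is connected and contains $X\times\{0\}$ and a vertex of $X\times\{1\}$. Hence $\Gamma$ is connected.

It remains to replace the layers $X_l=X\times\{l\}$ by connected blocks. Partition the at most $c$ edges between $X_0$ and $X_1$ according to the component of $\Gamma[X_{[1,l]}]$ they enter. The partition for $l+1$ is at least as coarse as that for $l$, and by periodicity it is obtained from it by a rule independent of $l$. So the partition is constant from $l=c$ on. The same holds to the left. Consequently $X_0$ lies in one component of $\Gamma[X_{[-c,c]}]$.

Let $A^0$ be the component of $\Gamma[X_{\le0}]$ containing $X_{\le-c}$. Let $B$ be the component of $\Gamma-A^0$ containing $X_{>c}$, and let $A$ be the complement of $B$. Both $A$ and $B$ are connected, and $\delta A\subseteq\delta X_{\le0}$. With $\tau$ the shift by one layer, put $Y=B\cap\tau^{4c+2}A$. This set contains $X_{[c+1,3c+1]}$, so $X_{2c+1}$ lies in one of its components. Every other vertex of $Y$ reaches $X_{2c+1}$ within $Y$, by a path in $B$ from the left or in $\tau^{4c+2}A$ from the right. Thus $Y$ is connected.

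The translates of $Y$ under $\tau^{4c+2}$ make $\Gamma$ a strip of width at most $c$. Its period $(4c+2)|X|$ is at most $\eta|S|$ for large $L$. ∎

Next we show that boundedly many blocks determine a strip. This plays the role of the theorem of Fine and Wilf [7] and is related to the local-to-global rigidity studied in [6]. It is essential that the number of blocks does not depend on the period.

**Lemma 5.** For every $c$ there is $r$ with the following property. Let $\Gamma,\Gamma'$ be strips of width at most $c$ whose periods differ by a factor of at most $2$. For every isomorphism $\varphi$ from $X_{[-r,r]}\subseteq V(\Gamma)$ onto a subset of $\Gamma'$, there is a graph isomorphism $\Gamma\to\Gamma'$ that agrees with $\varphi$ on $X_{[-1,1]}$.

*Proof.* Let $r$ be large, $Y_i=\varphi X_i$ and $Y=Y_{[-r,r]}$. Each $Y_i$ meets at most $2c+2$ consecutive blocks of $\Gamma'$, while $Y$ meets at least $r$. The first and the last block meeting $Y$ contain inner ends of ports of $Y$, and all such ends lie in $Y_{-r}\cup Y_r$. After reversing $\Gamma'$ if necessary, $Y_{-r}$ therefore lies in the first $2c+2$ blocks meeting $Y$, and $Y_r$ in the last $2c+2$. All blocks in between are contained in $Y$. Let $\Lambda$ be the set of vertices outside $Y$ to the left of them.

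A *half* of a strip is a set that contains all blocks far to the left and meets no block far to the right. The map
$$A\mapsto\hat A=\Lambda\cup\varphi(A\cap X_{[-r,r]})$$
is a bijection from the halves between $X_{\le-r}$ and $X_{<r}$ to the halves between $\Lambda\cup Y_{-r}$ and $\Lambda\cup Y_{[-r,r-1]}$. We call these halves *visible*. The map $\varphi$ sends the ports of $A$ onto those of $\hat A$.

*Equal periods.* Let both periods be $p$. Here we prove agreement on $X_{[-m,m]}$ for any given $m$, provided $r$ is large in terms of $c$ and $m$.

Call a half *minimum* if no half of its strip has fewer ports. If a minimum half misses a block, it misses all later blocks, since otherwise removing the later part would save a port. Likewise, if it contains a block, it contains all earlier ones. So it consists of whole blocks followed by at most $c$ partial blocks. By submodularity of $|\delta(\cdot)|$, finite unions of minimum halves are minimum.

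Define the *mass* of a half as $|A\setminus O|-|O\setminus A|$, where $O=X_{\le0}$ in $\Gamma$ and $O=\widehat{X_{\le0}}$ in $\Gamma'$. The shifts $\tau,\tau'$ increase mass by $p$, and $A\mapsto\hat A$ preserves it. The two extreme visible halves have masses $-rp$ and $(r-1)p$, and they too pass from whole to empty blocks within $O(c)$ blocks. Hence, in either strip, every minimum half with mass in $[-rp/2,rp/2]$ is visible. It follows that minimum halves have equally many ports in both strips, and that those in this range of masses correspond under $A\mapsto\hat A$.

Let $A_i$ be the union of the minimum halves of $\Gamma$ with mass in $((i-1)p,ip]$. This family is finite and nonempty. Define $A_i'$ likewise in $\Gamma'$. Then
$$A_i=\tau^iA_0,\qquad A'_i=\tau'^iA'_0,\qquad \hat A_i=A_i'\quad(|i|\le r/4).$$
Thus $\tau'^{-i}\varphi\tau^i$ induces one of at most $c!$ bijections from $\delta A_0$ to $\delta A_0'$, mapping inner ends to inner ends.

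Take $q$ large compared with $c$ and $m$. Two indices $i<j$ among $q,2q,\dots,(c!+1)q$ give the same bijection, so
$$\varphi\tau^{j-i}=\tau'^{j-i}\varphi$$
on both ends of every port of $A_i$. Keep $\varphi$ on $A_j\setminus A_i$ and use this identity to redefine it on all translates of that set under positive powers of $\tau^{j-i}$. They are mapped isomorphically onto the corresponding translates of $A_j'\setminus A_i'$, and the identity ensures that the edges between consecutive translates are preserved. Doing the same to the left gives an isomorphism $\Gamma\to\Gamma'$ that agrees with $\varphi$ on $X_{[-m,m]}$.

*General periods.* The map $\varphi\tau\varphi^{-1}$ is an isomorphism from $Y_{[-r,r-1]}$ onto a subset of $\Gamma'$. Applying the first paragraph to $Y_{[-r,0]}$ and $Y_{[0,r]}$ shows that its domain contains $r/2-O(c)$ whole blocks of $\Gamma'$ on each side of $Y_0$. By the case of equal periods with $m=6c+6$, it agrees on $Y_{[-1,1]}$ with an automorphism $\gamma$ of $\Gamma'$.

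Put $B_i=\widehat{X_{\le i}}$. Then $\gamma$ maps the ports of $B_{-1}$ onto those of $B_0$, preserving inner ends, and so $\gamma B_{-1}=B_0$. Hence the sets $\gamma^iY_0=\gamma^iB_0\setminus\gamma^{i-1}B_0$ are pairwise disjoint. The map given by $\gamma^i\varphi\tau^{-i}$ on $X_i$ is therefore injective. It preserves labels, edges and degrees, and it agrees with $\varphi$ on $X_{[-1,1]}$. Since $\Gamma'$ is connected, it is an isomorphism. ∎

## 4 Stable decompositions

For a fixed scale $s$ we now define a sparse set of edges by a local rule. Removing it leaves subsets of small sets and periodic regions.

We first fix the constants. By Lemma 3(a), $N_{3b}(u)$ is small for every vertex $u$. Repeatedly pass to a connected superset of at most twice the size with fewer ports. This shows that $N_{3b}(u)$ lies in a tight $c$-small set, for a constant $c$ that is fixed from now on. Take $r$ from Lemma 5 and put
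$$h=100(r+c),\qquad \varepsilon=\frac1{(c+1)(2h+2)}.$$
A strip is *admissible* if its width is at most $c$ and its period lies in $(\varepsilon s/2,\varepsilon s]$. From each class of admissible strips that are isomorphic as graphs, fix one *reference strip*.

### 4.1 Periodic regions

**Definition 3 (Run).** A *segment* is a chain of $2h+1$ blocks of a reference strip. Its *core* is its middle block. Let $R$ be the union of all cores in $G$. A *run* is a component of $G[R]$.

**Lemma 6.** Let $P$ be a run in a finite graph. All segments with a core in $P$ belong to the same reference strip $\Gamma$. Moreover, $P$ is contained in the union of one chain of $\Gamma$ and one segment.

*Proof.* Suppose the cores of two segments meet or are adjacent. By block counting, the middle $2r+1$ blocks of one lie in the other. By Lemma 5 their reference strips are isomorphic and hence equal. This proves the first claim.

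Fix $v\in P$ and let $Z=Z_{[1,m]}$ be a longest chain of $\Gamma$ containing $v$. Then $m\ge2h+1$. If $P\not\subseteq Z$, some $y\in P$ lies in an end block, by symmetry in $Z_m$. Let $\Sigma$ be a segment whose core contains $y$. By block counting it contains $Z_{[m-2r,m]}$.

Put $a=m-r$ and apply Lemma 5 to the transition between the two parametrizations on $Z_{[a-r,a+r]}$. Composing the resulting automorphism with the parametrization of $\Sigma$ gives a chain $Z'_{[-h/2,h/2]}\subseteq\Sigma$ with $Z'_{[-1,1]}=Z_{[a-1,a+1]}$. On these three blocks the parametrizations of $Z'$ and $Z$ agree up to the shift by $a$.

Put $q=r+2c$. The connected set $Z_{[a+1,m]}$ contains $Z_1'$ and avoids $Z_0'$, so it lies in $Z'_{[1,q]}$. If $Z'_{[1,q+1]}$ were disjoint from $Z_{[1,a]}$, then $Z_{[1,a]}$ followed by $Z'_{[1,q]}$ would be a longer chain containing $v$. So $Z'_{[1,q+1]}$ meets $Z_{[1,a]}$. It is connected, contains $Z_{a+1}$ and avoids $Z_a$. Hence it meets $Z_1$, and $Z_1\subseteq Z'_{[1,q+2c+1]}$.

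We show that the chain closes up to a ring. Put $u=q+4c+2<a$. The connected set $Z_{[1,u]}$ avoids $Z_0'$, so by block counting it lies in $Z'_{[1,h/2]}$ and contains at least $u-2c$ of its blocks. Thus $Z'_i\subseteq Z_{[2,u]}$ for some $i\ge q+2c+2$. Every vertex of $U=Z_{[1,a]}\cup Z'_{[1,i]}$ then lies in $Z_{[2,a]}$ or in $Z'_{[1,i-1]}$, and so has all its neighbours in $U$. Since $y\in U$, we obtain $P\subseteq U\subseteq Z\cup\Sigma$. ∎

Call a type *periodic* if it is the type of a subset of an admissible strip. Consider a type of $c$-small sets with at least $s$ vertices.

- If it is periodic, every set of this type meets $R$. Indeed, a copy in the reference strip meets at least $1/\varepsilon$ consecutive blocks and contains all but $c$ of them, so it contains a segment.
- If it is not periodic, only $O(1)$ tight sets of this type contain any given vertex. This follows from Lemma 4 with $\eta=\varepsilon/c$, since merging consecutive blocks makes a strip of width at most $c$ and period at most $\varepsilon s$ admissible.

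### 4.2 Cut sets

Order the types by their canonical forms. Let $t(u)$ be the least type of a tight $c$-small set containing $N_{3b}(u)$. Give each type $t$ an independent standard exponential variable $\xi_t$, shared by all graphs.

A vertex $v$ is *heavy* if it lies in a patch with more than $bs/2$ vertices. A heavy vertex *selects* the type that minimizes $\xi_t/n_v(t)$, where $n_v(t)$ counts the vertices $u\in N_{2b}(v)$ with $t(u)=t$. Ties have probability zero. For each $u\in N_{2b}(v)$, the set $N_{3b}(u)$ contains all patches through $v$. Hence the selected type has more than $s$ vertices, and some tight set of this type contains $v$.

**Definition 4 (Cut Set).** The *cells* of $G$ are

1. the inclusion-maximal patches that have at most $bs/2$ vertices;
2. the sets $N_c(x)$, where $x$ is the inner end of a port of $R$;
3. for each heavy vertex $v$ whose selected type is not periodic, all tight sets of that type containing $v$.

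The *cut set* $F$ consists of $\delta R$ and all ports of cells that have no end in $R$.

**Proposition 1.**

(a) Every component of $G-F$ is a run or is contained in a small set.

(b) There is a constant $C_0$ such that any isomorphism from $N_{C_0}(v)$ onto $N_{C_0}(v')$ with $v\mapsto v'$, possibly between different graphs, preserves which edges at $v$ belong to $F$. In this situation the same reference strips have a core containing $v$ and $v'$.

(c) If $G\in\mathcal G$ and $S$ is small, then $O(1)$ runs meet $S$, and the expected number of edges of $F$ with an end in $S$ is $O(1)$.

(d) If $G$ has at most $\varepsilon s/2$ vertices, then $F=\emptyset$.

*Proof.* (a) Cells are small, and a component outside $R$ is contained in every cell it meets. So it suffices to find a cell containing a given $v\notin R$. If $v$ is not heavy, it lies in a cell of kind 1. If it selects a non-periodic type, it lies in a cell of kind 3. Otherwise it lies in a $c$-small set that meets $R$. This set contains the inner end $x$ of a port of $R$, and $v\in N_c(x)$.

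(b) The definitions inspect only small sets linked to $v$ by a bounded sequence of overlapping small sets. The union of such a sequence is $C_0$-small for a suitable constant $C_0$, and so lies in $N_{C_0}(v)$. The same holds for $v'$. The isomorphism therefore matches the inspected sets and preserves their types, inclusions and intersections.

(c) Let $S'$ consist of $S$ and its neighbours, which is again a small set. By Lemma 3(b) and (a), the union of all cores meeting $S'$ is the union of $O(1)$ cores. Hence $O(1)$ runs meet $S$, and $O(1)$ ports of $R$ have an end in $S$. It remains to bound the expected number of cells meeting $S'$.

For kind 2, apply the bound just proved to $N_c(S')$.

For kind 1, partition $S'$ into $O(1)$ patches by Lemma 3(c). A maximal patch that meets one of them equals it or contains the inner end of one of its ports. Only $O(1)$ cells of kind 1 contain a given vertex, since otherwise Lemma 2 gives two whose union is a patch.

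For kind 3, each type contributes $O(1)$ cells meeting $S'$, by Lemma 3(b) and the bound for non-periodic types. The type is selected by a heavy vertex in $S_1=N_c(S')$. Put $S_2=N_{2b}(S_1)$. Choose a maximal family $Q_1,\dots,Q_l$ of disjoint patches of size greater than $bs/2$ that meet $S_1$. They lie in $S_2$, so $l=O(1)$. By maximality, every heavy $v\in S_1$ satisfies
$$Q_i\subseteq N_{2b}(v)\subseteq S_2$$
for some $i$. Let $n(t)$ and $n_i(t)$ count the vertices $u$ with $t(u)=t$ in $S_2$ and in $Q_i$. If $v$ selects $t$, then $\xi_t/n(t)\le\xi_{t'}/n_i(t')$ for all $t'\ne t$. This event has probability
$$\frac{n(t)}{n(t)+|Q_i|-n_i(t)}\le\frac{n(t)}{s}.$$
Summing over $t$ and $i$ bounds the expected number of selected types by $l|S_2|/s=O(1)$.

(d) There are no cores and no heavy vertices, and the maximal patches are the components of $G$. ∎

## 5 Graph kernels from stable decompositions

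### 5.1 Graphs of bounded degree and treewidth

For $j\ge1$ let $F_j$ be the cut set at scale $2^j$. At scale $1$ we put $F_0=E(G)$ and declare that there are no runs; Proposition 1(a)–(c) then hold trivially. For $n$-vertex graphs, $F_j$ is empty beyond $j=\log_2n+O(1)$. The cut sets need not be nested, so we record how consecutive ones overlap.

Fix an ordered pair $(j,j')$ with $|j-j'|=1$. The components of $G-F_j$ are called *pieces*, and the edges of $F_{j'}$ are *marked*. Let $f(P)$ be the number of marked edges of a piece $P$.

Suppose $P$ is a run with reference strip $\Gamma$. Mark the edges of $F_{j'}(\Gamma)$ in $\Gamma$. This set is invariant under $\tau$; let $\kappa$ be its number of orbits. Then $X_{[1,m]}$ contains between $\kappa(m-1)$ and $\kappa m$ marked edges. Let $m(P)$ be the largest $m\ge1$ such that $P$ contains a chain of $m+2$ blocks of $\Gamma$ whose parametrization preserves marked and unmarked edges. Put $m(P)=0$ if there is no such chain, if $\kappa=0$, or if $P$ is not a run. The *weight* of a piece is
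$$\omega(P)=f(P)-\kappa\, m(P),$$
where the last term is zero if $P$ is not a run. If $m(P)\ge1$, then $\omega(P)\ge\kappa\ge1$.

**Definition 5 (Decomposition Kernel).** The histogram $\Phi(G)$ receives one unit for each vertex, in the bin of its label. For each pair $(j,j')$, every piece $P$ contributes

- $\omega(P)$ units to a *piece bin*, indexed by $(j,j')$, the isomorphism class of the marked graph $P$, its strip if it is a run, and $m(P)$;
- $\kappa\,m(P)$ units to a *strip bin*, indexed by $(j,j')$ and $\Gamma$.

The kernel $K_\Phi(G,H)$ is the histogram intersection of $\Phi(G)$ and $\Phi(H)$.

Thus $K_\Phi$ is an optimal assignment kernel with the Dirac base kernel on multisets of $O(n\log n)$ elements. We first show that similar histograms yield a short edit path.

**Lemma 7.** $d(G,H)\le(6c+2)\,\|\Phi(G)-\Phi(H)\|_1$ for all $G,H\in\mathcal G$.

*Proof.* For a marked graph $P$, let $\partial P=[P]-[P^-]$, where $P^-$ is $P$ without its marked edges. Then $\|\partial P\|\le f(P)$, and deleting one edge of $P$ changes $\partial P$ by at most $2$ in norm. Summing over the pieces for $(j,j')$ gives
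$$D_{j,j'}(G):=\sum_P\partial P=[G-F_j]-[G-(F_j\cup F_{j'})].$$
These differences telescope:
$$[G]=[G-E(G)]+\sum_{j\ge1}\bigl(D_{j,j-1}(G)-D_{j-1,j}(G)\bigr). \tag{2}$$
The edit distance of the two edgeless graphs is the $\ell_1$ distance in the label bins. By (2), it suffices to bound $\|D_{j,j'}(G)-D_{j,j'}(H)\|$ by $6c+2$ times the $\ell_1$ distance in the bins of $(j,j')$.

For a marked reference strip put $z_m=\partial\,\Gamma[X_{[1,m]}]$ and $z_0=0$. Cutting between two blocks shows
$$\|z_{m+m'}-z_m-z_{m'}\|\le2c,\qquad\text{and also}\qquad\|z_m\|\le\kappa m. \tag{3}$$
Moreover, every piece satisfies
$$\|\partial P-z_{m(P)}\|\le(4c+2)\,\omega(P). \tag{4}$$
This is clear if $m(P)=0$. Otherwise, deleting at most $2c$ edges splits off a chain of $m(P)$ blocks, and the remainder has at most $\omega(P)+\kappa\le2\omega(P)$ marked edges.

Cancel pairs of pieces of $G$ and $H$ with the same piece bin. The total weight $W$ of the remaining pieces is the $\ell_1$ distance in the piece bins. By (4), replacing each remaining $\partial P$ by $z_{m(P)}$ costs at most $(4c+2)W$. At most $W$ of these pieces have $m(P)\ge1$. By (3), at a further cost of $2cW$ we can combine the terms of each strip into $\pm z_{|M_G-M_H|}$, where $M_G$ and $M_H$ are the sums of $m(P)$ on the two sides. This element has norm at most $\kappa|M_G-M_H|$, which is the difference in the strip bin. ∎

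The converse holds in expectation, with a logarithmic loss.

**Lemma 8.** If $G,H\in\mathcal G$ have at most $n$ vertices, $n\ge2$, then $\mathbb E\|\Phi(G)-\Phi(H)\|_1=O(\log n)\,d(G,H)$.

*Proof.* Fix $(j,j')$. Being small at the scales $2^j$ and $2^{j'}$ is equivalent up to constants. Runs do not depend on the random choices, and we first show that every run $P$ satisfies
$$\mathbb E\,\omega(P)=O(1). \tag{5}$$

By Lemma 6, $P\subseteq Z\cup\Sigma$ for a chain $Z$ and a segment $\Sigma$. Obtain $Z^\circ$ by removing a sufficiently large constant number of blocks, at least $h$, from each end of $Z$. Then $P\setminus Z^\circ$ is covered by three small sets. By block counting and Proposition 1(b), the parametrization preserves marked and unmarked edges on $Z^\circ$.

If $Z^\circ$ misses $P$ or has fewer than three blocks, then $P$ is covered by $O(1)$ small sets, and Proposition 1(c) gives (5). Otherwise $Z^\circ$ is a connected union of cores that meets $P$, so it lies in $P$. Then $\omega(P)$ is at most $2\kappa$ plus the number of marked edges with an end in $P\setminus Z^\circ$. Also, $\kappa$ is at most the number of marked edges with an end in the second block of $Z^\circ$. Again Proposition 1(c) gives (5).

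Now let $G'=G-e$. Let $S=N_C(e)$ be taken in $G$ around the two ends of $e$, with $C$ a large constant. It is small in $G$ and is the union of at most two small sets in $G'$. For $v\notin S$, the set $N_{C_0}(v)$ at either scale is the same in both graphs and contains no end of $e$. By Proposition 1(b), the two graphs have the same pieces disjoint from $S$, with the same contributions.

In either graph, the pieces meeting $S$ have expected total weight $O(1)$. For runs this follows from (5) and Proposition 1(c). The other pieces lie in $N_{O(1)}(S)$ by Proposition 1(a), and Proposition 1(c) bounds their marked edges. So the piece bins change by $O(1)$ in expectation.

The strip bin of $\Gamma$ holds the number of marked edges in the runs of $\Gamma$ minus the total weight of these runs. Edges with no end in $S$ are counted identically in both graphs. Hence the strip bins also change by $O(1)$ in total, in expectation.

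Summing over the $O(\log n)$ relevant pairs $(j,j')$ gives $\mathbb E\|\Phi(G)-\Phi(G')\|_1=O(\log n)$. Deleting an isolated vertex changes $\Phi$ by one unit. Finally, there is a shortest edit path through a maximum common subgraph. All graphs on it belong to $\mathcal G$ and have at most $n$ vertices, so the triangle inequality completes the proof. ∎

Together the two lemmas give our main result.

**Theorem 1.** For all $w$ and $\Delta$ there is $C$ such that the valid kernel $K=\mathbb E K_\Phi$ satisfies
$$C^{-1}\,d(G,H)\le d_K(G,H)\le C\log n\cdot d(G,H)$$
for all labelled graphs of treewidth at most $w$ and degree at most $\Delta$ with at most $n$ vertices, $n\ge2$.

For any $N\ge2$ such graphs, the sum of $O(n\log N)$ independent copies of $K_\Phi$ is a valid optimal assignment kernel that has distortion $O(\log n)$ on them with probability at least $1-1/N$. It can be computed in expected polynomial time.

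*Proof.* Averages of valid kernels are valid, so the first claim follows from Lemmas 7 and 8. A sum of copies of $K_\Phi$ is the intersection kernel of the concatenated histograms. Lemma 7 holds for each copy, and isomorphic graphs have equal histograms. For non-isomorphic graphs each sampled distance is $O(n\log n)$. By the Chernoff bound, the average of $T$ samples exceeds $2C\log n\cdot d(G,H)$ with probability $e^{-\Omega(T/n)}$. A union bound over all pairs gives the distortion.

A connected set with $O(1)$ ports is a component or is determined by its ports and their inner ends. Hence all small sets and chains can be listed in polynomial time and compared by canonical forms. A strip is described by one block and its edges to the next, so the admissible strips with a chain of $2h+1$ blocks in $G$ can be listed too. Lemma 5 reduces their isomorphism to a test on finite sets, and we take the first strip found in each class as its reference. By Proposition 1(b), its marks can be computed on $O(1)$ blocks. The variables $\xi_t$ are drawn when a type first occurs, to the precision needed for the comparisons. ∎

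**Corollary 1.** For graphs of bounded degree and treewidth, an edit path of expected length $O(\log n)\,d(G,H)$ can be found in expected polynomial time.

*Proof.* The proof of Lemma 7 explicitly writes $[G]-[H]$ as a sum of $O(\|\Phi(G)-\Phi(H)\|_1)$ terms $[J_i]-[J_i']$, where $J_i$ and $J_i'$ have polynomial size and differ by one edit. Put $Z=\sum_i J_i'$. Then $G+Z\cong H+\sum_i J_i$, which gives an edit path from $G+Z$ to $H+Z$. The proof of Lemma 1 removes $Z$. ∎

### 5.2 Forests of arbitrary degree

For forests we remove the degree bound by a reduction to paths and one assignment problem. The reduction is a variant of the heavy path decomposition.

The *branches* of a vertex $v$ are the components obtained by deleting $v$ from its tree. A branch is *light* if two other branches of $v$ have at least as many vertices, and then the edge joining it to $v$ is also called light. Let $a(v)$ be the histogram with one unit for the label of $v$ and one unit for each light branch. The bin of a branch records the label of $v$, the label of the joining edge, and the isomorphism class of the branch rooted at the neighbour of $v$.

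Every vertex has at most two branches that are not light. So deleting all light edges leaves a union of paths $G^*$, in which we relabel each $v$ by $a(v)$. Let $A(G,H)$ be the minimum $\ell_1$ cost of an assignment between the vectors $a(v)$ of $G$ and those of $H$, padded with zero vectors.

**Lemma 9.** Forests with at most $n$ vertices, $n\ge2$, satisfy
$$d(G,H)\le d(G^*,H^*)+A(G,H)\le O(\log n)\,d(G,H).$$

*Proof.* For a subgraph $J$ of $G^*$ or $H^*$, restore the original vertex labels and attach the light branches listed in the vectors $a(v)$. Let $\beta(J)$ be the class of the resulting forest minus the classes of the attached branches.

Fix a centroid in each tree. No light branch contains it. Thus a path of $G^*$ together with its light branches is either a whole tree or a light branch of a vertex on another path, and each tree and each light branch arises once in this way. Hence $\beta(G^*)=[G]$.

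Write $J^\bullet$ for $J$ without its edges. The element $\beta(J)-\beta(J^\bullet)$ changes by at most $1$ in norm when an edge is deleted, and it does not change when an isolated vertex is deleted. Its values at $G^*$ and $H^*$ therefore differ by at most $d(G^*,H^*)$. For single vertices, detaching branches one at a time gives $\|\beta(v)-\beta(v')\|\le\|a(v)-a(v')\|_1$ and $\|\beta(v)\|\le\|a(v)\|_1$. So $\beta(G^{*\bullet})$ and $\beta(H^{*\bullet})$ differ by at most $A(G,H)$. This proves the first inequality.

For the second, deleting an isolated vertex costs $O(1)$, so it suffices to consider $G'=G-xy$. At a vertex $v\ne x,y$ of the same tree, only the branch containing $xy$ changes, and it shrinks. If it is not light in $G'$, at most one other branch is as large as it, and the light branches of $v$ are the same in both forests.

Otherwise $x$ or $y$ lies in a light branch of $v$ in $G'$. The light branches containing a given vertex are nested, and their sizes at least double from one to the next. So there are $O(\log n)$ such vertices $v$. At each of them, and at $x$ and $y$, at most four branches change their status and one changes its class or disappears. Since $G^*$ and $G'^*$ have degree at most $2$, both $d(G^*,G'^*)$ and $A(G,G')$ are $O(\log n)$. ∎

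**Theorem 2.** On labelled forests with at most $n$ vertices, the edit distance can be approximated within $O(\log^2n)$ in randomized polynomial time. Moreover, there is a valid kernel with distortion $O(\log^3n)$ that is an average of optimal assignment kernels with strong base kernels.

*Proof.* For the first claim, use Lemma 9, apply Theorem 1 to $G^*$ and $H^*$, and compute $A(G,H)$ by the Hungarian method.

For the second, we approximate $A$ by a random hierarchy, following Andoni, Indyk and Krauthgamer [1]. Identify a vector $a$ with the set $\{(t,l):1\le l\le a_t\}$, and give all possible elements independent uniform ranks in $[0,1]$. For $0\le i\le\lceil\log_22n\rceil$, the *colour* of $a$ at level $i$ is its set of elements of rank at most $2^{-i}$. The colours define nested partitions. Let $\Psi(G)$ be the histogram of the nonempty colours of the vectors $a(v)$, with weight $2^i$ at level $i$.

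Two vectors have different colours at level $i$ with probability at most $2^{-i}\|a-a'\|_1$. Hence $\mathbb E\|\Psi(G)-\Psi(H)\|_1=O(\log n)A(G,H)$.

They have equal colours with probability at most $\exp(-2^{-i}\|a-a'\|_1)$. So, with probability at least $1/2$, any two vectors of the instance that share a colour at any level $i$ are at distance $O(2^i\log n)$. Assign vectors of equal colour greedily, from level $0$ upwards. Pairs formed at level $0$ cost nothing. The number of pairs formed after level $i$ is at most the unweighted $\ell_1$ distance of the histograms at level $i$. Pairs formed at level $i+1$, or at the end if $i$ is the last level, cost $O(2^i\log n)$ each. Therefore $A(G,H)=O(\log n)\,\mathbb E\|\Psi(G)-\Psi(H)\|_1$.

Concatenate $\Phi(G^*)$ with $\log n\cdot\Psi(G)$ and take the expected histogram intersection. By Lemmas 7–9 its distortion is $O(\log^3n)$. ∎

## 6 Conclusions and future work

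On graphs of bounded degree and treewidth, a valid optimal assignment kernel can follow the edit distance within a logarithmic factor, and a polylogarithmic factor is possible on all forests. The results are theoretical: the constants in Theorem 1 come from Ramsey's theorem, and the exponent of the running time depends on the degree and the treewidth. A practical version would need a much faster decomposition. We also leave open whether polylogarithmic distortion is possible for planar graphs, or for bounded treewidth without a degree bound.

## References

[1] A. Andoni, P. Indyk, R. Krauthgamer. Earth mover distance over high-dimensional spaces. *SODA*, 2008.

[2] L. Babai, E. M. Luks. Canonical labeling of graphs. *STOC*, 1983.

[3] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[4] H. Bunke. On a relation between graph edit distance and maximum common subgraph. *Pattern Recognition Letters* 18, 1997.

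[5] G. Cormode, S. Muthukrishnan. The string edit distance matching problem with moves. *ACM Trans. Algorithms* 3, 2007.

[6] M. de la Salle, R. Tessera. Characterizing a vertex-transitive graph by a large ball. *J. Topology* 12, 2019.

[7] N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS* 16, 1965.

[8] D. Fukagawa, T. Akutsu, A. Takasu. Constant factor approximation of edit distance of bounded height unordered trees. *SPIRE*, 2009.

[9] M. Garofalakis, A. Kumar. XML stream processing using tree-edit distance embeddings. *ACM Trans. Database Systems* 30, 2005.

[10] M. Grohe. Some thoughts on graph similarity. arXiv:2411.10182.

[11] M. Grohe, G. Rattan, G. J. Woeginger. Graph similarity and approximate isomorphism. *MFCS*, 2018.

[12] B. J. Jain. Geometry of graph edit distance spaces. arXiv:1505.08071.

[13] D. Kempa, T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. *STOC*, 2019.

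[14] N. M. Kriege, P.-L. Giscard, R. C. Wilson. On valid optimal assignment kernels and applications to graph classification. *NIPS*, 2016.

[15] N. M. Kriege, P.-L. Giscard, F. Bause, R. C. Wilson. Computing optimal assignments in linear time for approximate graph matching. *ICDM*, 2019.

[16] J. Liu, W. Wang, Q. Tian, W. Wang. Cluster-graph edit distance: optimal explicit embeddings, metric proxies, and complexity. arXiv:2608.17990.

[17] I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Computing* 42, 2013.

[18] K. Riesen, H. Bunke. Approximate graph edit distance computation by means of bipartite graph matching. *Image and Vision Computing* 27, 2009.

[19] N. Robertson, P. D. Seymour. Graph minors II: algorithmic aspects of tree-width. *J. Algorithms* 7, 1986.
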